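\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The optimal size of space-time deep neural network\\
approximations for Euler schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
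\maketitle

\begin{abstract}
Emulations of Euler schemes by artificial neural networks (ANNs) are a basic tool in the approximation theory for high-dimensional differential equations. Consider the linearly interpolated Euler scheme with $N$ steps for a perturbed differential equation in $\R^d$ whose drift is a rectified ANN with $p$ parameters. Grohs, Hornung, Jentzen, and Zimmermann proved that it can be approximated in space and time to accuracy $\eps$ by a rectified ANN with order $N^6d^{16}(p^4+\ln(1/\eps))^2$ parameters, where the error is weighted by a power $q>2$ of the state. We reduce this to order
\[
\frac{d^2}{\ln(d+1)}\big(Np+\ln(1/\eps)\big)
\]
and prove that the new bound is optimal in the worst case, up to an absolute constant and in all four variables simultaneously. Every superlinear weight is admissible at the same cost, whereas a linear weight is not admissible at any cost. The upper bound uses (i) an exact depth reduction for ANNs, obtained from the Brianchon--Gram relation, and (ii) a scalar-vector multiplication network in which the $d$ coordinates share their work.
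\end{abstract}

\tableofcontents

\section{Introduction}

Many proofs that deep artificial neural networks (ANNs) overcome the curse of dimensionality for partial differential equations (PDEs) turn a numerical scheme into an ANN and then count its parameters. For equations with a nonlinear drift, this scheme is usually built on the Euler method. If the drift is a rectified ANN, then the Euler approximation at a fixed grid point is again a rectified ANN, of size linear in the number of steps; see Jentzen et al.~\cite{JSW} and Grohs et al.~\cite[Subsection~2.5]{GHJZ}. As a joint function of time and initial value, however, the interpolated scheme is not piecewise affine and has to be approximated.

The main result of Grohs et al.~\cite[Theorem~3.12]{GHJZ} provides such a space-time approximation. For $N$ steps in dimension $d$, a drift network with $p$ parameters, accuracy $\eps$, and an error weight with exponent $q>2$, its parameter bound has the order
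\begin{equation}\label{eq:old}
N^6d^{16}\big(p^4+\ln(1/\eps)\big)^2 .
\end{equation}
Hornung et al.~\cite{HJS} apply that construction to Kolmogorov PDEs. Space-time approximations have also been obtained for semilinear heat equations by Ackermann et al.~\cite{AJKP} and for residual networks by M\"uller~\cite{Mueller}. Guo~\cite{Guo} studies description lengths of residual paths generated by smoothness classes of vector fields. We know of no earlier work which improves \eqref{eq:old} in the setting of \cite{GHJZ} or gives a corresponding lower bound.

In this article we determine the optimal order. The principal results are the upper bound in Theorem~\ref{thm:main}, which covers arbitrary additive perturbations, and its optimality in Theorem~\ref{thm:sharp}. Theorem~\ref{thm:intro} presents them for the unperturbed scheme. As in \cite{GHJZ}, an ANN is a tuple
\[
\Phi=((W_1,B_1),\dots,(W_L,B_L))\in\textstyle\prod_{k=1}^L(\R^{l_k\times l_{k-1}}\times\R^{l_k}),\qquad L,l_0,\dots,l_L\in\N .
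\]
It has $\cP(\Phi)=\sum_{k=1}^Ll_k(l_{k-1}+1)$ parameters. Its realization $\cR(\Phi)\colon\R^{l_0}\to\R^{l_L}$ maps $x_0$ to $W_Lx_{L-1}+B_L$, where $x_k=(W_kx_{k-1}+B_k)^+$ for $0<k<L$ and $z^+$ is the coordinatewise positive part. The set of ANNs with $l_0=k$ and $l_L=l$ is denoted by $\bN_{k,l}$, and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:intro}
There is an absolute constant $C\in[1,\infty)$ with the following property. Let $\fC,T,q,\eps\in(0,\infty)$ and $d,N,p\in\N$ satisfy $p\ge13d$ and
\begin{equation}\label{eq:eps}
\eps\le\min\big\{2^{-8},\,2^{-8}(\fC T)^2,\,e^{-2\fC T}\big\}.
\end{equation}
Let $\cF$ be the set of all $\Phi\in\bN_{d,d}$ with $\cP(\Phi)\le p$ and $\|\cR(\Phi)(x)\|\le\fC(1+\|x\|)$ for all $x\in\R^d$. For $\Phi\in\cF$ and $x\in\R^d$ define $Y^{\Phi,x}\colon[0,T]\to\R^d$ by $Y^{\Phi,x}_0=x$ and
\[
Y^{\Phi,x}_t=Y^{\Phi,x}_{nT/N}+\big(t-\tfrac{nT}N\big)\,\cR(\Phi)\big(Y^{\Phi,x}_{nT/N}\big),\qquad t\in\big[\tfrac{nT}N,\tfrac{(n+1)T}N\big],\quad 0\le n<N,
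\]
and, with $\inf\emptyset=\infty$, let
\begin{multline*}
\cS=\sup_{\Phi\in\cF}\,\inf\big\{\cP(\Psi)\colon\Psi\in\bN_{d+1,d}\text{ and}\\
\|Y^{\Phi,x}_t-\cR(\Psi)(t,x)\|\le\eps(1+\|x\|^q)\text{ for all }(t,x)\in[0,T]\times\R^d\big\}.
\end{multline*}
Then
\begin{enumerate}[(i)]
\item in the case $q>1$ we have
\[
\frac1C\,\frac{d^2}{\ln(d+1)}\big(Np+\ln(1/\eps)\big)\le\cS\le C\,\frac{d^2}{\ln(d+1)}\big(Np+\ln(1/\eps)\big)
\]
and
\item in the case $q\le1$ we have $\cS=\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is contained in Theorem~\ref{thm:sharp}. For comparison, suppose that $p=O(d^{\mathfrak d})$. Then \cite[Theorem~1.1]{GHJZ} gives an error of order $d^{1/2}N^{3/2}\eps(1+\|x\|^3)$ with order $d^{16+8\mathfrak d}N^6(1+|\ln\eps|^2)$ parameters. Theorem~\ref{thm:intro} gives the error $\eps(1+\|x\|^q)$, for any $q>1$, with order $(d^{2+\mathfrak d}N+d^2|\ln\eps|)/\ln(d+1)$ parameters. Theorem~\ref{thm:main} also replaces the quadratic growth bound in \cite[Theorem~3.12]{GHJZ} by a linear one, and it retains the continuous and non-anticipating dependence on the perturbation. If no layer of the drift network is narrower than $d$, the term $d^2Np/\ln(d+1)$ improves to $Np$, which is again optimal.

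As in \cite{GHJZ}, all matrix entries count as parameters, their magnitude is unrestricted, and the drift is subject to a growth condition only. The worst-case drifts in our lower bound depend on $N$ and have large Lipschitz constants. We do not claim optimality for classes of drifts with a common Lipschitz constant.

We proceed in three stages. Section~\ref{sec:calc} recalls the rules for combining ANNs and shows that a drift network can be made shallower by a factor of order $\ln(d+1)$ relative to its parameter count. Section~\ref{sec:upper} constructs the multiplication network, reduces the whole time interpolation to a single product, and derives the upper bounds. Section~\ref{sec:lower} proves the matching lower bounds. Each section opens with an account of the earlier ideas which it uses.

\section{ANN calculus}\label{sec:calc}

The material in Subsections~\ref{sub:def} and~\ref{sub:comp} is standard (cf.\ Petersen \& Voigtlaender~\cite{PV} and \cite[Section~2]{GHJZ}). Subsection~\ref{sub:depth} concerns exact representations of small depth. Representations whose depth depends only on the input dimension go back to Arora et al.~\cite{ABMM} (see also Hertrich et al.~\cite{HBDS}), and Brunck et al.~\cite{BHRSY} have recently shown that two hidden layers always suffice. We additionally need a width which is only singly exponential in the number of neurons of the given network, and we prove such a bound directly. Writing a piecewise affine function as a signed sum of its local models, as in Lemma~\ref{lem:local}, is an idea used in the plane by Zanotti~\cite{Zanotti}.

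\subsection{Notation for ANNs}\label{sub:def}

Everywhere in this article the constants implied by $O(\cdot)$ are absolute, and $A\asymp B$ means $A=O(B)$ and $B=O(A)$. We abbreviate
\[
\Delta_d=\frac{d^2}{\ln(d+1)} .
\]

\begin{definition}
For an ANN $\Phi$ with layer dimensions $\cD(\Phi)=(l_0,\dots,l_L)$ let $\cL(\Phi)=L$ and $\cW(\Phi)=\max\{l_0,\dots,l_L\}$. A function has \emph{type} $(W,L)$ if it is the realization of an ANN $\Phi$ with $\cW(\Phi)\le W$ and $\cL(\Phi)\le L$. For $\Phi\in\bN_{d,d}$ let
\[
\cQ(\Phi)=\sum_{k=1}^L(l_k+d)(l_{k-1}+d).
\]
\end{definition}

Clearly $\cP(\Phi)\le2\cL(\Phi)\cW(\Phi)^2$. An affine map applied before or after $\cR(\Phi)$ can be absorbed into the first or last layer, which changes only $l_0$ or $l_L$.

\begin{definition}
For $z,r\in\R$ let
\[
\lambda(z)=z^+-(z-1)^+\qquad\text{and}\qquad\kappa_r(z)=(z+r)^+-(z-r)^+-r .
\]
On vectors, $\kappa_r$ acts coordinatewise.
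\end{definition}

Thus $\lambda$ is the projection onto $[0,1]$ and, for $r\ge0$, $\kappa_r$ is the projection onto $[-r,r]$. The functions $\lambda$ and $(r,z)\mapsto\kappa_r(z)$ have type $(O(1),O(1))$. So does the median of three numbers, which is a composition of maxima and minima.

\subsection{Compositions and parallelizations of ANNs}\label{sub:comp}

\begin{lemma}\label{lem:calc}
Let $\Phi_1,\dots,\Phi_n$ be ANNs. Then
\begin{enumerate}[(i)]
\item the function $\cR(\Phi_n)\circ\dots\circ\cR(\Phi_1)$, if defined, is realized by an ANN $\Phi$ with $\cL(\Phi)=\sum_i\cL(\Phi_i)$, $\cW(\Phi)\le2\max_i\cW(\Phi_i)$, and $\cP(\Phi)\le4\sum_i\cP(\Phi_i)$,
\item the function $(z_i)_i\mapsto(\cR(\Phi_i)(z_i))_i$ has type $(2\sum_i\cW(\Phi_i),\max_i\cL(\Phi_i))$, and
\item if $\cD(\Phi_1)=(l_0,\dots,l_L)$ and $m\in\N$, the function $(z,u)\mapsto(\cR(\Phi_1)(z),u)$, $u\in\R^m$, is realized by an ANN with dimensions $(l_0+m,l_1+2m,\dots,l_{L-1}+2m,l_L+m)$.
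\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
All items use $z=z^+-(-z)^+$. For (i), append the negated rows to the last layer of $\Phi_i$ for $i<n$, replace the first matrix $W$ of $\Phi_i$ by $(W\ \ {-W})$ for $i>1$, and concatenate the tuples. This at most doubles each layer dimension. For (ii), extend the shorter ANNs by layers which store the positive and negative parts of their outputs, and use block diagonal matrices. For (iii), store $u^+$ and $(-u)^+$ in every hidden layer.
\end{proof}

\subsection{Exact depth reductions for ANNs}\label{sub:depth}
\subsubsection{ANNs with few inputs}

We recall the Brianchon--Gram relation (see, e.g., \cite{BHS,Shephard}). It states that the indicator function of a convex polytope is the sum, over its nonempty faces $F$, of $(-1)^{\dim F}$ times the indicator function of the tangent cone at $F$. We use it in the following form. Let $g_j$, $j\in J$, be finitely many affine functions on $\R^w$ for which $K=\{g_j\ge0\text{ for all }j\}$ is bounded. For $I\subseteq J$ let
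\[
K_I=\{g_j=0\text{ for }j\in I,\ g_j>0\text{ for }j\notin I\}.
\]
The nonempty sets $K_I$ are the relative interiors of the nonempty faces of $K$, and the corresponding tangent cones are $\{g_j\ge0\text{ for }j\in I\}$. Hence for all $x\in\R^w$,
\begin{equation}\label{eq:BG}
\one_K(x)=\sum_{I\colon K_I\ne\emptyset}(-1)^{\dim K_I}\prod_{j\in I}\one_{\{g_j(x)\ge0\}} .
\end{equation}
This includes empty and lower-dimensional $K$, since both sides vanish outside the affine hull of $K$.

\begin{lemma}\label{lem:local}
Let $\Phi\in\bN_{w,l}$ have $n\ge1$ hidden neurons, numbered layer by layer. For $\sigma\in\{-1,0,1\}^n$ let $f_\sigma\colon\R^w\to\R^l$ be the function computed by $\Phi$ when the activation of neuron $i$ is $z\mapsto0$ if $\sigma_i=-1$, $z\mapsto z^+$ if $\sigma_i=0$, and $z\mapsto z$ if $\sigma_i=1$. Let $\Sigma$ be the set of all $\sigma$ with at most $w$ zero entries. Then there are integers $c_\sigma$ such that
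\begin{equation}\label{eq:local}
\cR(\Phi)=\sum_{\sigma\in\Sigma}c_\sigma f_\sigma .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $z_i(x)$ be the argument of the activation of neuron $i$ in the computation of $\cR(\Phi)(x)=f_0(x)$. For $\pi\in\{-1,1\}^n$ let $z_i^\pi(x)$ be the corresponding argument in the computation of $f_\pi(x)$. The function $z_i^\pi$ is affine and depends on $\pi$ only through $\pi_1,\dots,\pi_{i-1}$. Induction on $i$ shows that
\begin{equation}\label{eq:agree}
\big(\forall i\colon\pi_iz_i(x)\ge0\big)\ \text{ or }\ \big(\forall i\colon\pi_iz_i^\pi(x)\ge0\big)\quad\Longrightarrow\quad\forall i\colon z_i(x)=z_i^\pi(x).
\end{equation}
We write $\sigma\preceq\pi$ if $\sigma_i\in\{0,\pi_i\}$ for all $i$.

Call the vector $b\in\R^n$ of hidden biases \emph{generic} if, for every $\pi$, none of the functions $z^\pi_1,\dots,z^\pi_n$ vanishes identically and no $w+1$ of them have a common zero. The linear parts of these functions do not depend on $b$, and $b\mapsto(z_i^\pi(0))_i$ is a linear map with a unitriangular matrix. Each of the finitely many possible violations confines $(z_i^\pi(0))_i$, and hence $b$, to a proper linear subspace. Generic biases are therefore dense.

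Assume first that $b$ is generic, and fix $r\in\N$. Let $E$ range over the $3^w$ relatively open faces of the cube $[-r,r]^w$, and put
\[
D_{\sigma,E}=\{x\in E\colon\operatorname{sgn}z_i(x)=\sigma_i\text{ for all }i\}.
\]
By \eqref{eq:agree}, this set does not change if all $z_i$ are replaced by $z_i^\pi$ for any $\pi\succeq\sigma$. In particular, it is convex, and it is empty if $\sigma\notin\Sigma$. Define
\[
c_\sigma=\sum_{E\colon D_{\sigma,E}\ne\emptyset}(-1)^{\dim D_{\sigma,E}}
\qquad\text{and}\qquad
\chi_{\sigma,\pi}(x)=\prod_{i\colon\sigma_i=0}\one_{\{\pi_iz_i^\pi(x)\ge0\}} .
\]
Then $|c_\sigma|\le3^w$, and $c_\sigma=0$ for $\sigma\notin\Sigma$. For fixed $\pi$ consider the polytope
\[
K=\{x\in[-r,r]^w\colon\pi_iz_i^\pi(x)\ge0\text{ for all }i\}.
\]
Its nonempty sets $K_I$ are exactly the nonempty sets $D_{\sigma,E}$ with $\sigma\preceq\pi$. For $x\in[-r,r]^w$ the inequalities defining the cube hold automatically, so \eqref{eq:BG} reads
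\begin{equation}\label{eq:BG2}
\chi_{0,\pi}(x)=\sum_{\sigma\preceq\pi}c_\sigma\chi_{\sigma,\pi}(x).
\end{equation}
Now let $x\in[-r,r]^w$ lie outside the zero sets of all $z_i^\pi$. For each $\sigma$ there is exactly one $\pi\succeq\sigma$ with $\chi_{\sigma,\pi}(x)=1$, because the free entries of $\pi$ are determined one after another. For this $\pi$ the computations of $f_\pi(x)$ and $f_\sigma(x)$ agree at every neuron. Thus
\[
f_\sigma(x)=\sum_{\pi\succeq\sigma}\chi_{\sigma,\pi}(x)f_\pi(x).
\]
Multiplying \eqref{eq:BG2} by $f_\pi(x)$ and summing over $\pi$ gives \eqref{eq:local} at $x$. By continuity, \eqref{eq:local} holds on the whole cube.

For arbitrary $b$, choose generic biases $b^{(r)}\to b$ and apply the above to $b^{(r)}$ on $[-r,r]^w$. The coefficient vectors lie in a finite set, so they are constant along a subsequence. Each $f_\sigma(x)$ is continuous in the biases. Letting $r\to\infty$ along this subsequence proves \eqref{eq:local} on $\R^w$.
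\end{proof}

\begin{cor}\label{cor:shallow}
Let $\Phi\in\bN_{w,l}$ have $n\ge1$ hidden neurons. Then $\cR(\Phi)$ is realized by an ANN with $w$ hidden layers of at most $3^{n+1}w$ neurons each.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:shallow}]
For $\sigma\in\Sigma$ let $e_{\sigma,1},\dots,e_{\sigma,w}$ be the outputs of the neurons with $\sigma_i=0$ in the computation of $f_\sigma(x)$, listed in order and padded by zeros. Then $e_{\sigma,j}$ is the positive part of an affine function of $(x,e_{\sigma,1},\dots,e_{\sigma,j-1})$, and $f_\sigma(x)$ is an affine function of $(x,e_{\sigma,1},\dots,e_{\sigma,w})$. Let the $j$th hidden layer store $x^+$, $(-x)^+$, and the nonnegative numbers $e_{\sigma,i}$ for $\sigma\in\Sigma$ and $i\le j$. This takes at most $2w+3^nw\le3^{n+1}w$ neurons. The output layer is given by \eqref{eq:local}.
\end{proof}

\subsubsection{ANNs with arbitrary architectures}

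We now apply Corollary~\ref{cor:shallow} to segments of a network. The segments must begin at narrow layers, because their new depth is their input dimension.

\begin{prop}\label{prop:depth}
Let $d\in\N$ and $\Phi\in\bN_{d,d}$. Then there is $\Phi'\in\bN_{d,d}$ such that
\begin{enumerate}[(i)]
\item $\cR(\Phi')=\cR(\Phi)$,
\item $\cL(\Phi')=O(\cP(\Phi)/\ln(d+1))$, and
\item $\cQ(\Phi')=O(\Delta_d\,\cP(\Phi))$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Write $\Phi=((W_k,B_k))_{k=1}^L$, $\cD(\Phi)=(l_0,\dots,l_L)$, and $P=\cP(\Phi)$. Each of the sums $\sum_{k\ge1}l_kl_{k-1}$, $\sum_{k\ge1}l_k$, and $\sum_{k<L}l_k$ is at most $P$. Put $r=\lceil\log_{243}(d+1)\rceil$, so that $r\le d$ and $3^{5r}\le243d$.

Call an index $k$ \emph{wide} if $l_k\ge r$ and \emph{narrow} otherwise. The indices $0$ and $L$ are wide. A \emph{run} is a maximal interval of narrow indices. Going from left to right, split each run into intervals $G$ with $r\le\sum_{i\in G}l_i<2r$, called \emph{groups}, and a possibly empty final remainder whose dimensions sum to less than $r$. We declare the following indices to be \emph{cuts}: every wide index, the first index of every run, and in every group one index at which $l_i$ is minimal.

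Let $k<k'$ be consecutive cuts. If $k$ is wide, then $k'=k+1$. If $k$ is narrow, the indices strictly between $k$ and $k'$ lie in one run and contain no complete group. They therefore meet at most two parts of that run, and $\sum_{k<i<k'}l_i<4r$. Whenever $k'>k+1$, replace the segment $((W_i,B_i))_{i=k+1}^{k'}$, which is itself an ANN, by the ANN from Corollary~\ref{cor:shallow}. The new segment has length $l_k+1$, and its hidden layers have at most $3^{4r}r\le243d$ neurons. The resulting ANN $\Phi'$ satisfies (i).

A wide cut $k<L$ contributes $1$ to $\cL(\Phi')$, and there are at most $P/r$ such cuts. A narrow cut $k$ contributes at most $2l_k$. If $k$ is the first index of a run, then $rl_k\le l_{k-1}l_k$, so the dimensions at these cuts sum to at most $P/r$. If $k$ is the cut chosen in a group $G$, then $G$ has at least two elements, and every $i\in G$ has a neighbour $i'\in G$, for which $l_{i'}\ge l_k$. Hence
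\[
rl_k\le\sum_{i\in G}l_il_k\le2\sum_{i\colon\{i-1,i\}\subseteq G}l_il_{i-1},
\]
and the dimensions at these cuts sum to at most $2P/r$. Altogether $L':=\cL(\Phi')\le7P/r$, which is (ii).

Write $\cD(\Phi')=(l_0',\dots,l'_{L'})$. Then $\sum_kl_k'\le2P+243dL'$. Every pair of adjacent layers of $\Phi'$ either is a pair of adjacent layers of $\Phi$ or has a first member of dimension at most $243d$. Thus $\sum_kl'_kl'_{k-1}\le P+243d\sum_kl_k'$. It follows that $\cQ(\Phi')=O(dP+d^2L')$. Since $d\le\Delta_d$, this and (ii) give (iii).
\end{proof}

\section{Upper bounds for ANN approximations}\label{sec:upper}

The goal of this section is Theorem~\ref{thm:main}. Lemmas~\ref{lem:int} and~\ref{lem:digits} are variants of known constructions. Digit extraction is due to Bartlett et al.~\cite{BMM}, and exact products with binary digits appear, e.g., in Liang \& Srikant~\cite{LS} and Daubechies et al.~\cite[Section~3.3]{Daub}. Proposition~\ref{prop:prod} combines them with the evaluation-interpolation scheme of Toom~\cite{Toom}, with nearly coinciding nodes in the spirit of approximate bilinear algorithms (cf.\ Bini~\cite{Bini}), and with the median of three shifts from Lu et al.~\cite{LSYZ}. Carrying the state alongside the drift network is the method of \cite{JSW} and \cite[Subsection~2.5]{GHJZ}. Lemma~\ref{lem:gronwall} is a variant of the Gronwall estimate in \cite[Lemma~3.11]{GHJZ}.

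\subsection{ANN approximations for scalar-vector products}
\subsubsection{ANN representations for digits and integer multiples}

\begin{lemma}\label{lem:int}
Let $B\in\N$ and $\Lambda\in(0,\infty)$. Then there is a function $\R^2\to\R$ of type $(O(1),O(B))$ which maps $(I,u)$ to $Iu$ for all $I\in\{0,\dots,2^B-1\}$ and $u\in[-\Lambda,\Lambda]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Start from $(I,u,0)$ and apply, for $j=B-1,\dots,0$, the map
\[
(J,u,A)\mapsto\big(J-2^je,\ u,\ A+2^j\kappa_{\Lambda e}(u)\big),\qquad\text{where }e=\lambda(J-2^j+1).
\]
For an integer $J\in[0,2^{j+1})$ we have $e=\lfloor J/2^j\rfloor\in\{0,1\}$ and $\kappa_{\Lambda e}(u)=eu$. Hence the last coordinate finally equals $Iu$. Each of the $B$ maps has type $(O(1),O(1))$, and Lemma~\ref{lem:calc} applies.
\end{proof}

\begin{lemma}\label{lem:digits}
Let $b,k,m\in\N$ with $b\ge2$, let $\beta=b^k$, and let $G=\{z\in[0,\beta^m)\colon z-\lfloor z\rfloor\le3/4\}$. Then there is a function $\R\to\R^m$ of type $(O(b+m),O(km))$ which maps every $z\in G$ to the vector $(a_0,\dots,a_{m-1})\in\{0,\dots,\beta-1\}^m$ with $\lfloor z\rfloor=\sum_ia_i\beta^i$.
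\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
For $z\in G$ and an integer $I$ we have $\lambda(4(z-I)+1)=\one_{\{z\ge I\}}$. So for $z\in G\cap[0,b^{j+1})$ the number
\[
e=\sum_{c=1}^{b-1}\lambda\big(4(z-cb^j)+1\big)
\]
equals $\lfloor z/b^j\rfloor$, and $z-eb^j\in G\cap[0,b^j)$. Start with $a=0$. For $j=km-1,\dots,0$ replace $z$ by $z-eb^j$ and add $eb^{j-ik}$ to $a_i$, where $i=\lfloor j/k\rfloor$. Each of these $km$ maps of $(z,a)$ has type $(O(b+m),O(1))$, and Lemma~\ref{lem:calc} applies.
\end{proof}

\subsubsection{Sharing one multiplication among all coordinates}

Running $d$ standard product networks side by side costs order $d^2\ln(1/\delta)$ parameters for accuracy $\delta$. The next result gains a factor $\ln(d+1)$ in this term. It replaces $d$ products with a long integer by fewer than $2d$ products with short integers.

\begin{prop}\label{prop:prod}
Let $d\in\N$, $\delta\in(0,1]$, and $\rho\in(0,\infty)$. Then there is $\Pi\in\bN_{d+1,d}$ such that
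\begin{enumerate}[(i)]
\item for all $s\in[0,1]$ and $v\in[-\rho,\rho]^d$ we have $\|sv-\cR(\Pi)(s,v)\|\le\delta\|v\|$, and
\item $\cP(\Pi)=O\big(\Delta_d\ln(1/\delta)+d^2\ln^2(d+1)\big)$, uniformly in $\rho$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Put
\begin{gather*}
m=\lceil\log_2(d+1)\rceil,\qquad b=2^m,\qquad k=\lceil m^{-2}\log_2(4/\delta)\rceil,\qquad\beta=b^k,\\
n=m+d-1,\qquad B=m(k+m+1).
\end{gather*}
Then $m\le d<b\le2d$, $n<2d$, and $\beta^m\ge4/\delta$. For $a\in\R^m$ let $p_a(\xi)=\sum_{i=0}^{m-1}a_i\xi^i$. The set $\mathcal A=\{0,\dots,\beta-1\}^m$ is finite, so we can choose distinct real numbers $\xi_1,\dots,\xi_d$ so close to $\beta$ that
\begin{equation}\label{eq:nodes}
|p_a(\xi_i)-p_a(\beta)|\le1\qquad\text{for all }a\in\mathcal A,\ 1\le i\le d .
\end{equation}
For $v\in\R^d$ let $q_v$ be the polynomial of degree at most $d-1$ with $q_v(\xi_i)=v_i$ for all $i$. It depends linearly on $v$. Let $\ell_1,\dots,\ell_n$ be the Lagrange basis for the nodes $1,\dots,n$. Since $p_aq_v$ has degree at most $n-1$,
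\begin{equation}\label{eq:toom}
p_a(\xi_i)\,v_i=\sum_{j=1}^n\ell_j(\xi_i)\,p_a(j)\,q_v(j),\qquad1\le i\le d .
\end{equation}
For $a\in\mathcal A$ and $1\le j\le n$ the number $p_a(j)$ is an integer with
\[
0\le p_a(j)<\beta mn^{m-1}\le\beta(2d)^m\le2^B .
\]
Choose $\Lambda>0$ such that $|q_v(j)|\le\Lambda$ for all $v\in[-\rho,\rho]^d$ and $1\le j\le n$.

Define $F\colon\R\times\R^d\to\R^d$ as the composition of four maps. The first sends $(z,v)$ to $(a,v)$, where $a$ is computed from $z$ by Lemma~\ref{lem:digits}. The second is the linear map $(a,v)\mapsto(p_a(j),q_v(j))_{j=1}^n$. The third applies Lemma~\ref{lem:int} to each of these $n$ pairs. The fourth is the linear map with matrix $(\ell_j(\xi_i))_{i,j}$. By Lemma~\ref{lem:calc}, $F$ has type $(O(d),O(B))$. With $G$ as in Lemma~\ref{lem:digits}, \eqref{eq:nodes} and \eqref{eq:toom} yield
\begin{equation}\label{eq:F}
\big|F_i(z,v)-\lfloor z\rfloor v_i\big|\le|v_i|\qquad\text{for all }z\in G,\ v\in[-\rho,\rho]^d .
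\end{equation}

Set $z_\nu=(\beta^m-1)s+\nu/3$ for $\nu\in\{0,1,2\}$. By Lemma~\ref{lem:calc} there is an ANN $\Pi$ with $\cW(\Pi)=O(d)$, $\cL(\Pi)=O(B)$, and
\[
\big(\cR(\Pi)(s,v)\big)_i=\frac{\operatorname{median}\big(F_i(z_0,v),F_i(z_1,v),F_i(z_2,v)\big)}{\beta^m-1}.
\]
Since $B=O(\ln(1/\delta)/m+m^2)$ and $m\asymp\ln(d+1)$, item (ii) holds.

Let $s\in[0,1]$ and $v\in[-\rho,\rho]^d$. All three numbers $z_\nu$ lie in $[0,\beta^m)$, and at most one of them has its fractional part in $(3/4,1)$. So at least two lie in $G$. For these, $|\lfloor z_\nu\rfloor-z_0|\le1$, and \eqref{eq:F} gives $|F_i(z_\nu,v)-z_0v_i|\le2|v_i|$. An interval which contains two of three numbers contains their median. The error in coordinate $i$ is therefore at most $2|v_i|/(\beta^m-1)\le\delta|v_i|$, which proves (i).
\end{proof}

\subsection{Space-time ANN approximations for Euler schemes}

\begin{definition}\label{def:euler}
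From now on let $d,N\in\N$, $T\in(0,\infty)$, $h=T/N$, and $t_n=nh$. For $\Phi\in\bN_{d,d}$, $x\in\R^d$, and $y=(y_1,\dots,y_N)\in(\R^d)^N$ define $Y^{x,y}=Y^{\Phi,x,y}\colon[0,T]\to\R^d$ by $Y_0^{x,y}=x$ and
\[
Y_t^{x,y}=Y^{x,y}_{t_n}+\big(\tfrac th-n\big)\big[h\,\cR(\Phi)(Y^{x,y}_{t_n})+y_{n+1}\big],\qquad t\in[t_n,t_{n+1}],\quad0\le n<N .
\]
For $0\le n\le N$ let
\[
\omega_n(y)=\max_{0\le m\le n}\Big\|\sum_{k=1}^my_k\Big\|\qquad\text{and}\qquad M_n(x,y)=h\sum_{k=0}^{n-1}\big\|\cR(\Phi)(Y^{x,y}_{t_k})\big\| .
\]
\end{definition}

Summing the increments gives
\begin{equation}\label{eq:sum}
Y^{x,y}_t=x+\sum_{k=0}^{N-1}\lambda\big(\tfrac th-k\big)\big[h\,\cR(\Phi)(Y^{x,y}_{t_k})+y_{k+1}\big].
\end{equation}

\subsubsection{Time interpolation with a single product}

\begin{lemma}\label{lem:single}
Let $\delta\in(0,1]$, $\rho\in(0,\infty)$, and $v_0,\dots,v_{N-1}\in[-\rho,\rho]^d$. Put $V_{-1}=0$ and $V_k=(-1)^kv_k$, and for $\tau\in\R$ define
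\begin{gather*}
s(\tau)=\sum_{k=0}^{N-1}(-1)^k\lambda(\tau-k),\qquad u_k(\tau)=\kappa_{2\rho(\tau-k)^+/\delta}(V_k-V_{k-1}),\\
U(\tau)=\sum_{k=0}^{N-1}u_k(\tau),\qquad A(\tau)=\sum_{k=0}^{N-1}s(k)u_k(\tau),\qquad Z(\tau)=\sum_{k=0}^{N-1}\lambda(\tau-k)v_k .
\end{gather*}
Then for all $0\le n<N$ and $\tau\in[n,n+1]$ we have
\begin{enumerate}[(i)]
\item $s(\tau)\in[0,1]$, $U(\tau)\in[-\rho,\rho]^d$, $\|U(\tau)\|\le\sum_{k=0}^n\|v_k\|$, and
\item $\|Z(\tau)-s(\tau)U(\tau)+A(\tau)\|\le\delta\sum_{k=0}^n\|v_k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
On $[n,n+1]$ the function $s$ equals $\tau-n$ for even $n$ and $n+1-\tau$ for odd $n$. On the same interval $u_k(\tau)=V_k-V_{k-1}$ for $k<n$ and $u_k(\tau)=0$ for $k>n$. Thus $U(\tau)=V_{n-1}+u_n(\tau)$, and each coordinate of this vector lies between the corresponding coordinates of $V_{n-1}$ and $V_n$. This gives (i). Next we claim that
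\[
Z(\tau)=\sum_{k=0}^n\big(s(\tau)-s(k)\big)(V_k-V_{k-1}),\qquad\tau\in[n,n+1].
\]
The right-hand sides fit together continuously, because the summand $k=n$ vanishes at $\tau=n$. Both sides vanish at $\tau=0$ and have derivative $(-1)^nV_n=v_n$ on $(n,n+1)$, so the claim holds. Consequently,
\[
Z(\tau)-s(\tau)U(\tau)+A(\tau)=\big(s(\tau)-s(n)\big)\big(V_n-V_{n-1}-u_n(\tau)\big).
\]
If $\tau-n\ge\delta$, the second factor is zero. Otherwise the first factor has modulus less than $\delta$ and the second has norm at most $\|V_n-V_{n-1}\|$. This gives (ii).
\end{proof}

\subsubsection{A posteriori error estimates}

\begin{prop}\label{prop:post}
Let $\Phi\in\bN_{d,d}$, $\eps\in(0,1]$, and $\rho\in(0,\infty)$. Then there are $\Psi_y\in\bN_{d+1,d}$, $y\in(\R^d)^N$, such that
\begin{enumerate}[(i)]
\item for all $0\le n<N$, $t\in[t_n,t_{n+1}]$, and all $x,y$ we have
\[
\|Y^{x,y}_t-\cR(\Psi_y)(t,x)\|\le\big(\eps+\one_{\{M_{n+1}(x,y)>\rho\}}\big)M_{n+1}(x,y),
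\]
\item for the same $n,t,x,y$ we have $\|\cR(\Psi_y)(t,x)\|\le\|x\|+\omega_{n+1}(y)+(1+\eps)M_{n+1}(x,y)$,
\item for all $y$ we have both
\begin{align}
\cP(\Psi_y)&=O\big(N\cQ(\Phi)+\Delta_d\ln(1/\eps)+d^2\ln^2(d+1)\big),\label{eq:sizeQ}\\
\cP(\Psi_y)&=O\big(\Delta_d\,(N\cP(\Phi)+\ln(1/\eps))\big),\label{eq:sizeP}
\end{align}
\item the function $(t,x,y)\mapsto\cR(\Psi_y)(t,x)$ is continuous, and
\item for $0\le n\le N$ and $t\in[0,t_n]$ the value $\cR(\Psi_y)(t,x)$ does not depend on $y_{n+1},\dots,y_N$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $\mu=\cR(\Phi)$ and $\delta=\eps/2$, and take $\Pi$ from Proposition~\ref{prop:prod}. We use the notation of Lemma~\ref{lem:single} with $\tau=t/h$ and $v_k=\kappa_\rho(h\mu(Y^{x,y}_{t_k}))$. We construct $\Psi_y$ so that
\begin{equation}\label{eq:Psi}
\cR(\Psi_y)(t,x)=x+\sum_{k=0}^{N-1}\lambda(\tau-k)y_{k+1}-A(\tau)+\cR(\Pi)\big(s(\tau),U(\tau)\big).
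\end{equation}

The network maintains a state $(\tau,S,Y,V,U,X)\in\R^2\times(\R^d)^4$, which is initially $(t/h,0,x,0,0,x)$. For $k=0,\dots,N-1$ it performs two operations. First it appends $f=\mu(Y)$ to the state. By item (iii) of Lemma~\ref{lem:calc} with $m=4d+2\le6d$, this takes at most
\[
\sum_{j=1}^L(l_j+12d)(l_{j-1}+13d)\le156\,\cQ(\Phi)
\]
parameters, where $\cD(\Phi)=(l_0,\dots,l_L)$. Second, it computes
\[
V'=(-1)^k\kappa_\rho(hf)\qquad\text{and}\qquad u=\kappa_{2\rho(\tau-k)^+/\delta}(V'-V)
\]
and passes to the new state
\[
\big(\tau,\ S+(-1)^k\lambda(\tau-k),\ Y+hf+y_{k+1},\ V',\ U+u,\ X+\lambda(\tau-k)y_{k+1}-s(k)u\big).
\]
Here $y_{k+1}$ and $s(k)$ are constants. The second operation therefore has type $(O(d),O(1))$ and takes $O(d^2)=O(\cQ(\Phi))$ parameters. After step $N-1$ the network returns $X+\cR(\Pi)(S,U)$. By item (iii) of Lemma~\ref{lem:calc}, carrying $X$ alongside $\Pi$ preserves the bounds $O(d)$ and $O(B)$ on width and length from the proof of Proposition~\ref{prop:prod}, and hence the parameter bound stated there.

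By induction, before step $k$ we have $Y=Y^{x,y}_{t_k}$ and $V=V_{k-1}$, so that $u=u_k(\tau)$ in step $k$. Thus the output is \eqref{eq:Psi}, and item (i) of Lemma~\ref{lem:calc} gives \eqref{eq:sizeQ}. The right-hand side of \eqref{eq:Psi} depends on $\Phi$ only through $\mu$. We may therefore carry out the construction with whichever of $\Phi$ and the ANN $\Phi'$ from Proposition~\ref{prop:depth} has the smaller value of $\cQ$. Since $\ln^3(d+1)=O(d)$ and $d\le\cP(\Phi)$, we obtain \eqref{eq:sizeP} as well.

Let $t\in[t_n,t_{n+1}]$, abbreviate $M=M_{n+1}(x,y)$, and put
\[
\widetilde Y=x+\sum_{k=0}^{N-1}\lambda(\tau-k)y_{k+1}+Z(\tau).
\]
We have $\sum_{k\le n}\|v_k\|\le M$. Lemma~\ref{lem:single} and Proposition~\ref{prop:prod} show that
\[
\|\widetilde Y-\cR(\Psi_y)(t,x)\|\le\delta M+\delta\|U(\tau)\|\le\eps M .
\]
By \eqref{eq:sum} we have $\|Y^{x,y}_t-\widetilde Y\|\le\sum_{k\le n}\|h\mu(Y^{x,y}_{t_k})-v_k\|$. This sum is at most $M$, and it vanishes if $M\le\rho$. Item (i) follows. The vector $\sum_k\lambda(\tau-k)y_{k+1}$ is a convex combination of $\sum_{k\le n}y_k$ and $\sum_{k\le n+1}y_k$. Hence $\|\widetilde Y\|\le\|x\|+\omega_{n+1}(y)+M$, which gives (ii).

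Every term in \eqref{eq:Psi} is continuous in $(t,x,y)$, which gives (iv). Finally, if $\tau\le n$, then $\lambda(\tau-k)=0$ and $u_k(\tau)=0$ for all $k\ge n$. The remaining terms involve only $y_1,\dots,y_n$, which gives (v).
\end{proof}

\subsubsection{A priori error estimates}

\begin{lemma}\label{lem:gronwall}
Let $\fC\in[0,\infty)$ and $\Phi\in\bN_{d,d}$ satisfy
\begin{equation}\label{eq:growth}
\|\cR(\Phi)(x)\|\le\fC(1+\|x\|)\qquad\text{for all }x\in\R^d,
\end{equation}
and define
\begin{equation}\label{eq:g}
g_n(x,y)=\big(\|x\|+\fC t_n+\omega_n(y)\big)e^{\fC t_n}.
\end{equation}
Then $\|x\|+\omega_n(y)+M_n(x,y)\le g_n(x,y)$ for all $0\le n\le N$ and all $x,y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
Put $H_n=\|x\|+\omega_n(y)+M_n(x,y)$ and $\alpha_n=\|x\|+\fC t_n+\omega_n(y)$. By \eqref{eq:sum} we have $\|Y^{x,y}_{t_n}\|\le H_n$. Hence \eqref{eq:growth} implies
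\[
H_{n+1}\le(1+\fC h)H_n+(\alpha_{n+1}-\alpha_n).
\]
As $H_0=\alpha_0$ and $\alpha_{n+1}\ge\alpha_n$, induction yields $H_n\le\alpha_ne^{\fC t_n}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d,N\in\N$, $T\in(0,\infty)$, $\fC\in[0,\infty)$, and $\eps\in(0,1]$. Let $\Phi\in\bN_{d,d}$ satisfy \eqref{eq:growth}, and let $Y^{x,y}$ and $g_n$ be given by Definition~\ref{def:euler} and \eqref{eq:g}. Let $\varphi\colon[0,\infty)\to[0,\infty)$ satisfy $\varphi(r)\ge r$ for all $r$ and $\lim_{r\to\infty}\varphi(r)/r=\infty$. Then there are $\Psi_y\in\bN_{d+1,d}$, $y\in(\R^d)^N$, such that
\begin{enumerate}[(i)]
\item for all $0\le n<N$, $t\in[t_n,t_{n+1}]$, $x\in\R^d$, and $y\in(\R^d)^N$ we have
\[
\|Y^{x,y}_t-\cR(\Psi_y)(t,x)\|\le\eps\,\varphi\big(g_{n+1}(x,y)\big),
\]
\item for the same $n,t,x,y$ we have $\|\cR(\Psi_y)(t,x)\|\le(1+\eps)\,g_{n+1}(x,y)$,
\item for all $y$ we have \eqref{eq:sizeQ} and, with an absolute constant $C$,
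\[
\cP(\Psi_y)\le C\,\frac{d^2}{\ln(d+1)}\big(N\cP(\Phi)+\ln(1/\eps)\big),
\]
\item the function $(t,x,y)\mapsto\cR(\Psi_y)(t,x)$ is continuous, and
\item for $0\le n\le N$ and $t\in[0,t_n]$ the value $\cR(\Psi_y)(t,x)$ does not depend on $y_{n+1},\dots,y_N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\rho>0$ such that $2r\le\eps\varphi(r)$ for all $r>\rho$, and take $\Psi_y$ from Proposition~\ref{prop:post}. Items (iii)--(v) are part of that proposition, and (ii) follows from it and Lemma~\ref{lem:gronwall}. For (i), write $g=g_{n+1}(x,y)$, so that $M_{n+1}(x,y)\le g$. If $g\le\rho$, the error is at most $\eps g\le\eps\varphi(g)$. If $g>\rho$, it is at most $2g\le\eps\varphi(g)$.
\end{proof}

The hypotheses on $\Phi$ and the functions $g_n$ are those of \cite[Theorem~3.12]{GHJZ}. That theorem gives the error bound $\eps(2\sqrt d+g_n^q+g_{n+1}^q)$ for $q>2$ and the growth bound $6\sqrt d+2(g_n^2+g_{n+1}^2)$. With $\varphi(r)=\max\{r,r^q\}$, items (i) and (ii) imply both, now for every $q>1$. The parameter bound in (iii) does not depend on $\varphi$, $\fC$, or $T$.

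\begin{cor}\label{cor:unpert}
Let $\Phi\in\bN_{d,d}$ satisfy \eqref{eq:growth}, let $q>1$, and let $0<\eps\le e^{-2\fC T}$. Then there is $\Psi\in\bN_{d+1,d}$ which obeys the bounds \eqref{eq:sizeQ} and \eqref{eq:sizeP} and satisfies
\begin{equation}\label{eq:target}
\|Y^{\Phi,x,0}_t-\cR(\Psi)(t,x)\|\le\eps(1+\|x\|^q)\qquad\text{for all }(t,x)\in[0,T]\times\R^d .
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:unpert}]
Let $K=e^{2\fC T}$. Lemma~\ref{lem:gronwall} gives $M_n(x,0)\le K\max\{1,\|x\|\}$. Choose $r_0\ge1$ such that $2Kr\le\eps r^q$ for $r>r_0$, and apply Proposition~\ref{prop:post} with accuracy $\eps/K$ and $\rho=Kr_0$. The error is at most $\eps\max\{1,\|x\|\}$ if $\|x\|\le r_0$, and at most $2K\|x\|\le\eps\|x\|^q$ otherwise. The parameter bounds hold because $\ln(K/\eps)\le2\ln(1/\eps)$.
\end{proof}

\section{Lower bounds for ANN approximations}\label{sec:lower}

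Here we show that the bounds of Section~\ref{sec:upper} cannot be improved. Counting affine pieces along a line and testing against iterated sawtooth functions are techniques of Telgarsky~\cite{Telgarsky}. Their use for strictly convex functions follows Yarotsky~\cite{Yarotsky}. Topological obstructions to narrow layers are familiar from autoencoders (cf., e.g., Kvalheim \& Sontag~\cite{KS}). The factor $\Delta_d$ arises from combining such an obstruction with the piece count.

In this section let $\fC\in(0,\infty)$ and $\gamma=\min\{1,\fC T\}$, and let $e_1$ be the first unit vector of $\R^d$. For $\Phi\in\bN_{d,d}$ and $\Psi\in\bN_{d+1,d}$ we denote the error on the unit ball by
\[
\cE(\Phi,\Psi)=\sup_{t\in[0,T],\ \|x\|\le1}\|Y^{\Phi,x,0}_t-\cR(\Psi)(t,x)\| .
\]

\subsection{Affine pieces of ANNs without bottlenecks}

\begin{lemma}\label{lem:pieces}
Let $\Psi\in\bN_{d+1,d}$ satisfy $\|\cR(\Psi)(0,x)-x\|<1$ for all unit vectors $x\in\R^d$, and let $\zeta\colon[0,1]\to\R^{d+1}$ be affine. Then $[0,1]$ can be divided into $K$ intervals on each of which $\cR(\Psi)\circ\zeta$ is affine, where
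\[
\Delta_d\ln K\le\cP(\Psi).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
Write $\cD(\Psi)=(l_0,\dots,l_L)$, and suppose that a hidden layer has $l_k\le d-1$. By the Borsuk--Ulam theorem (see, e.g., \cite{Matousek}), every continuous map from the unit sphere of $\R^d$ to $\R^{d-1}$ takes equal values at some pair of antipodal points. So there is a unit vector $x$ for which the inputs $(0,x)$ and $(0,-x)$ produce the same values in layer $k$, and hence the same output. This output has distance less than $1$ from both $x$ and $-x$, which is impossible. Thus $l_k\ge d$ for all $k$.

On an interval on which the values of layer $k-1$ are affine along $\zeta$, each neuron of layer $k$ creates at most one breakpoint. We can therefore take $K\le\prod_{k=1}^{L-1}(l_k+1)$. Since $l\mapsto\ln(l+1)/l$ is decreasing,
\[
\Delta_d\ln K\le\Delta_d\sum_{k=1}^{L-1}\frac{l_k\ln(d+1)}d=\sum_{k=1}^{L-1}l_kd\le\cP(\Psi).\qedhere
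\]
\end{proof}

\subsection{The cost of the time steps}

The drift in the next result creates exponentially many oscillations of size $O(1/N)$ during the first half of the steps. During the second half it magnifies them to a size independent of $N$.

\begin{prop}\label{prop:steps}
Let $j\in\N$ and let $W\ge3$ be an odd integer. Then there is $\Phi\in\bN_{d,d}$ such that
\begin{enumerate}[(i)]
\item $\cD(\Phi)=(d,W+1,\dots,W+1,d)$ with $j$ hidden layers,
\item $\|\cR(\Phi)(x)\|\le\fC$ for all $x\in\R^d$, and
\item every $\Psi\in\bN_{d+1,d}$ with $\cE(\Phi,\Psi)<\gamma/2$ satisfies $\cP(\Psi)\ge\frac12\Delta_dNj\ln W$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
For odd $M$ let $S_M\colon\R\to[0,1]$ be the function which equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and interpolates linearly the values $S_M(i/M)=i\bmod2$, $0\le i\le M$. The function $S_W$ is a linear combination of the $W+1$ functions $u\mapsto(u-i/W)^+$. Its $j$-fold iterate is $S_M$ with $M=W^j$. Hence there is an ANN $\Phi$ as in (i) with
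\[
\cR(\Phi)(x)=\frac\gamma T\big(2S_M(Nx_1/\gamma)-1\big)e_1 .
\]
Since $\gamma/T\le\fC$, item (ii) holds. For $u\in[0,1]$ the point $x(u)=(\gamma u/N)e_1$ lies in the unit ball, and
\[
Y^{x(u),0}_{t_n}=\frac\gamma N\,G^{\circ n}(u)\,e_1,\qquad\text{where }G(u)=u+2S_M(u)-1 .
\]

On each interval $[i/M,(i+1)/M]\subseteq[0,1]$ the function $G$ is affine, with a value $\le0$ at one endpoint and a value $\ge1$ at the other. So $G$ maps a subinterval of it affinely onto $[0,1]$. By induction, $[0,1]$ contains $M^n$ intervals with disjoint interiors, each of which is mapped affinely onto $[0,1]$ by $G^{\circ n}$.

Take $n=\lceil N/2\rceil$. We have $G(u)=u-1$ for $u\le0$ and $G(u)=u+1$ for $u\ge1$. At the two endpoints of each of the $M^n$ intervals, $G^{\circ N}-\frac12$ therefore takes the two values $\pm(N-n+\frac12)$, and $N-n+\frac12\ge N/2$. If $\cE(\Phi,\Psi)<\gamma/2$, it follows that
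\[
\psi(u)=\big(\cR(\Psi)(T,x(u))\big)_1-\frac\gamma{2N}
\]
has strictly opposite signs at the endpoints of each of these intervals.

Lemma~\ref{lem:pieces} applies to $\Psi$ and $\zeta(u)=(T,x(u))$, because $Y_0^{x,0}=x$ and $\gamma/2<1$. Let $K$ be as in that lemma. Choose $c>0$ smaller than $|\psi|$ at all the above endpoints and different from the values of $\psi$ on its constant pieces. The equation $\psi(u)=c$ then has at least $M^n$ solutions, and at most one in each of the $K$ pieces. Thus $\ln K\ge n\ln M\ge\frac12Nj\ln W$, which gives (iii).
\end{proof}

\subsection{The cost of accuracy and the necessity of superlinear weights}

\begin{prop}\label{prop:acc}
Let $\Phi\in\bN_{d,d}$ satisfy $\cR(\Phi)(x)=\fC x_1^+e_1$ for all $x$, and let $\Psi\in\bN_{d+1,d}$. Then
\begin{enumerate}[(i)]
\item for every $\eta\in(0,1)$ with $\cE(\Phi,\Psi)\le\eta$ we have $\cP(\Psi)\ge\frac12\Delta_d\ln\big(\frac{\fC T}{8N\eta}\big)$, and
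\item $\displaystyle\liminf_{r\to\infty}\ \frac1r\max_{t\in\{0,T\}}\|Y^{re_1,0}_t-\cR(\Psi)(t,re_1)\|\ge\frac{\fC T}2$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:acc}]
Along $\zeta(u)=(uh,ue_1)$, $u\in[0,1]$, the first coordinate of the Euler scheme is $u+\fC hu^2$. With $K$ from Lemma~\ref{lem:pieces}, the function $\cR(\Psi)\circ\zeta$ is affine on an interval of length $\ell\ge1/K$. Comparing the second differences at the endpoints and the midpoint of this interval gives $\fC h\ell^2/2\le4\eta$. Thus $K^2\ge\fC T/(8N\eta)$, which proves (i).

For $r>0$ we have
\[
\|Y^{re_1,0}_T-Y^{re_1,0}_0\|=\big((1+\fC h)^N-1\big)r\ge\fC Tr .
\]
On the other hand, $\cR(\Psi)$ is globally Lipschitz continuous, so $\|\cR(\Psi)(T,re_1)-\cR(\Psi)(0,re_1)\|$ is bounded in $r$. The triangle inequality gives (ii).
\end{proof}

By item (ii), error bounds of the form $\eps\varphi(\|x\|)$ can be available for all $\eps>0$ only if $\varphi(r)/r\to\infty$. For $y=0$ the quantities $g_n(x,0)$ are affine in $\|x\|$, so Theorem~\ref{thm:main} likewise fails for weights of at most linear growth.

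\subsection{Optimal parameter bounds}

\begin{theorem}\label{thm:sharp}
Let $d,N,p\in\N$ and $\fC,T,q,\eps\in(0,\infty)$ satisfy \eqref{eq:eps}. Let $\cF$ be the set of all $\Phi\in\bN_{d,d}$ with \eqref{eq:growth} and $\cP(\Phi)\le p$. Let $\cF^*$ consist of those $\Phi\in\cF$ whose layers all have dimension at least $d$. For $\mathcal G\in\{\cF,\cF^*\}$ let
\[
\cS(\mathcal G)=\sup_{\Phi\in\mathcal G}\,\inf\big\{\cP(\Psi)\colon\Psi\in\bN_{d+1,d}\text{ satisfies \eqref{eq:target}}\big\}.
\]
Then
\begin{enumerate}[(i)]
\item if $q>1$ and $p\ge13d$, we have $\cS(\cF)\asymp\Delta_d\,(Np+\ln(1/\eps))$,
\item if $q>1$, $p\ge40d^2$, and $Np\ge d^2\ln^2(d+1)$, we have $\cS(\cF^*)\asymp Np+\Delta_d\ln(1/\eps)$, and
\item if $q\le1$ and $p\ge3d+1$, we have $\cS(\cF)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Corollary~\ref{cor:unpert}. For (i) we use \eqref{eq:sizeP}. For (ii) we use \eqref{eq:sizeQ} and the fact that $\cQ(\Phi)\le4\cP(\Phi)$ for $\Phi\in\cF^*$.

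For the lower bounds, note that \eqref{eq:eps} implies $\eps\le(\gamma/16)^2$. Every $\Psi$ with \eqref{eq:target} therefore satisfies $\cE(\Phi,\Psi)\le2\eps<\gamma/2$.

In case (i), apply Proposition~\ref{prop:steps} with $W=3$ and $j=\lfloor(p-9d+16)/20\rfloor$. Since $p\ge13d$, we have $j\ge1$, and hence $j\ge(p-9d)/40\ge p/130$. The drift network has $9d+20j-16\le p$ parameters, so it belongs to $\cF$. Thus
\begin{equation}\label{eq:low1}
\cS(\cF)\ge\tfrac1{260}\,\Delta_dNp .
\end{equation}
In case (ii), take $W=2d+1$ and $j=\lfloor p/(40d^2)\rfloor\ge p/(80d^2)$. The drift network has at most $20d^2(j+1)\le p$ parameters, so it belongs to $\cF^*$. Since $\Delta_d\ln W\ge d^2$,
\begin{equation}\label{eq:low2}
\cS(\cF^*)\ge\tfrac1{160}\,Np .
\end{equation}

The drift of Proposition~\ref{prop:acc} satisfies \eqref{eq:growth}. It is realized with dimensions $(d,1,d)$ and $3d+1$ parameters, and also with dimensions $(d,d,d)$ and $2d(d+1)$ parameters. So it is available in both cases. Item (i) of that proposition with $\eta=2\eps$, together with $\fC T/16\ge\sqrt\eps$, gives for the respective class $\mathcal G$
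\[
\Delta_d\ln(1/\eps)\le4\,\cS(\mathcal G)+2\Delta_d\ln N .
\]
The last summand is $O(\cS(\mathcal G))$. In case (i) this follows from \eqref{eq:low1}, and in case (ii) from \eqref{eq:low2} and $\Delta_d\le2d^2\le p$. Hence $\Delta_d\ln(1/\eps)=O(\cS(\mathcal G))$. Together with \eqref{eq:low1} and \eqref{eq:low2}, this proves (i) and (ii).

Finally, if $q\le1$, then \eqref{eq:target} would bound the limit inferior in item (ii) of Proposition~\ref{prop:acc} by $\eps<\fC T/2$. So no admissible $\Psi$ exists for that drift, which proves (iii).
\end{proof}

\end{document}
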